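# GENERATIVE BANDIT OPTIMIZATION ON CURVED MANIFOLDS: THE OPTIMAL TRADE-OFF BETWEEN REWARD AND MISGENERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a generative bandit, an agent optimizes an unknown reward over a set of valid designs that it knows only through unlabeled examples. It pays both for suboptimal designs and for invalid ones. The existing guarantee for Diffusion Posterior Sampling requires the data to lie in a low-dimensional linear subspace, and it depends on the ambient dimension and on a distribution-shift coefficient. We remove these restrictions and determine the optimal trade-off between the two costs. For every compact design set, we give upper and lower regret bounds in terms of one functional of its Kolmogorov widths. For smooth manifolds, we obtain the minimax Bayesian regret, up to logarithmic factors, jointly in the horizon, the unlabeled sample size, the ambient dimension and the price of invalidity. The optimal policy occasionally leaves the manifold on purpose, and every policy that stays on it can be polynomially worse.

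## 1 INTRODUCTION

In molecular and material design, experiments are expensive and validity is hard to describe, but unlabeled valid examples are often available. Anonymous (n.d.) modeled this situation as a *generative bandit* and proposed Diffusion Posterior Sampling (DIFFPS). Their Theorem 5.1 concerns linear rewards and Gaussian data in an $m$-dimensional subspace of $\mathbb R^D$. With $T$ rounds and $n$ unlabeled points, it bounds the reward regret by

$$\widetilde O\Big(m\sqrt T+T\cdot\mathrm{OnlineDS}(T)\Big(\frac{m^2D+D^2m}{n}\Big)^{1/6}\bar y\Big),$$

where $\mathrm{OnlineDS}$ measures distribution shift and $\bar y$ is the largest target reward. Their bound on the misgeneration regret, the cost of invalid designs, has a term of order $Tn^{-1/12}$ times a power of $D$.

A curved manifold of dimension $m$ can span all of $\mathbb R^D$, so that theorem does not cover the general manifold hypothesis. It also leaves open whether the two regrets conflict. We therefore ask:

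*Which combinations of reward and misgeneration regret are achievable on an unknown curved manifold, and should an agent always try to stay on it?*

We answer this with Probing Posterior Sampling (PROBEPS). In most rounds it behaves like DIFFPS. In the others it evaluates a principal direction of the generator's output, which is usually an invalid design. Such a probe measures the reward at full strength along a direction in which valid designs vary only slightly.

Our contributions are:

- PROBEPS, together with a diffusion sampler that generates new designs from local signed combinations of the data (Sec. 4).
- A regret bound for any compact design set, prior and conditional sampler, with no distribution-shift coefficient, and a corresponding lower bound for each individual set (Theorems 5.1 and 5.2).
- The minimax regret on unknown $C^\beta$ manifolds, up to logarithmic factors (Theorem 5.3). In the original subspace model, we obtain reward regret $\widetilde O(m\sqrt T)$ and zero misgeneration from $n=m$ points (Corollary 1).
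- A polynomial separation in high ambient dimension. Valid designs alone force regret $T^{(\beta+m)/(2\beta+m)}$. With $n=T$, PROBEPS makes both regrets $\widetilde O(T^{\max\{m/(\beta+m),\,(2\beta+m)/(4\beta+m)\}})$ (Sec. 6).

## 2 BACKGROUND AND NOTATION

Let $\mathbb B$ be the closed unit ball of $\mathbb R^D$, and $B(x,s)$ the closed ball of radius $s$ about $x$. Vectors and tensors carry the Euclidean norm, and derivatives carry the operator norm. Nets and ties are chosen by fixed measurable rules.

**Widths and entropy.** For a compact set $\Omega\subseteq\mathbb B$ and an integer $N\ge1$, define the Kolmogorov width

$$a_N:=\inf_{\dim W<N}\ \sup_{x\in\Omega}\operatorname{dist}(x,W),$$

where $W$ ranges over linear subspaces. Let $H$ be the logarithm of the smallest size of a $1/T$-net of $\Omega$. For an $m$-dimensional manifold, $H$ is of order $m\log T$.

**Diffusion models.** We use the forward process $\mathrm dx(k)=-\frac12x(k)\,\mathrm dk+\mathrm dw(k)$. Its time reversal is an SDE determined by the scores of the forward marginals. Started from the law of $x(K)$, the reverse SDE reproduces those marginals (Anderson, 1982; Song et al., 2021).

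## 3 PROBLEM SETTING: GENERATIVE BANDITS WITH A PRICE FOR INVALIDITY

### 3.1 INTERACTION PROCESS

We follow Anonymous (n.d.), with the action norm normalized to one and no restriction on the dimension of the span.

**Definition 1 (Linear generative bandit).** The valid designs form an unknown compact set $\Omega\subseteq\mathbb B$ with linear span $V$. The reward is $r_\theta(x)=\langle\theta,\Pi_Vx\rangle$, where $\Pi_V$ is the orthogonal projection onto $V$. The true parameter $\theta_*$ has a known prior $q$ on $\mathbb B$. The validity function $c$ vanishes on $\Omega$ and satisfies $\operatorname{dist}(x,\Omega)\le c(x)\le2$ on $\mathbb B$.

The agent first receives data $\mathcal D=\{x^1,\dots,x^n\}$, drawn i.i.d. from a distribution $P_x$ with support $\Omega$ and independently of $\theta_*$. In round $t$ it plays $x_t\in\mathbb B$ and observes $y_t=r_{\theta_*}(x_t)+\epsilon_t$. It never observes $c$.

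The noise is i.i.d. with a known centered $1$-sub-Gaussian law, which is $\mathcal N(0,1)$ in the lower bounds. For $\sigma$-sub-Gaussian noise, the upper bounds hold with $H$ multiplied by $(1+\sigma^2)/2$.

### 3.2 OPTIMALITY MEASURES

**Definition 2 (Reward, misgeneration and penalized regret).** For $\lambda\in[2,\infty]$, let

$$\mathcal{BR}_r:=\mathbb E\sum_{t=1}^T\Big(\max_\Omega r_{\theta_*}-r_{\theta_*}(x_t)\Big),\qquad \mathcal{BR}_c:=\mathbb E\sum_{t=1}^Tc(x_t),\qquad \mathcal{BR}_\lambda:=\mathcal{BR}_r+\lambda\,\mathcal{BR}_c .$$

We set $\infty\cdot0=0$, so $\lambda=\infty$ requires every design to be valid. Rewards are $1$-Lipschitz, so $\mathcal{BR}_r\ge-\mathcal{BR}_c$. A finite bound on $\mathcal{BR}_\lambda$ therefore controls both original measures:

$$\mathcal{BR}_r\le\mathcal{BR}_\lambda,\qquad \mathcal{BR}_c\le2\,\mathcal{BR}_\lambda/\lambda. \tag{1}$$

## 4 PROBING POSTERIOR SAMPLING WITH OFFLINE UNLABELED DATA

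A *sampler* is a Markov kernel $G(\cdot\mid\theta)$, built from $\mathcal D$, with values in $\mathbb B\cap\operatorname{span}\mathcal D$. The labeling, score-matching and generation steps of DIFFPS form a sampler once their output is projected onto this set. On this set $r_\theta(x)=\langle\theta,x\rangle$, so the posterior can be computed without knowing $V$.

Draw $\theta\sim q$ and $X\sim G(\cdot\mid\theta)$. Let $\mu_1\ge\dots\ge\mu_D$ be the eigenvalues of $M:=\mathbb E[XX^\top]$, with orthonormal eigenvectors $v_i$. Put $b_N:=(\sum_{i\ge N}\mu_i)^{1/2}$. These quantities require no reward evaluations.

The algorithm has integer parameters $0\le N_1\le N_2\le D$ and a probing probability $p$. Either $N_1=N_2$ and $p=0$, or $N_1<N_2$, $\mu_{N_2}>0$ and $0<p\le1/2$. In the second case the probed eigenvectors lie in $\operatorname{span}\mathcal D$. Write $S:=\sum_{N_1<i\le N_2}\sqrt{\mu_i}$.

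> **Algorithm 1** PROBEPS
>
> **Input:** horizon $T$, prior $q_1=q$, sampler $G$, parameters $N_1,N_2,p$.
>
> For $t=1,\dots,T$:
> 1. Draw $\tilde\theta_t\sim q_t$ and generate $\tilde x_t\sim G(\cdot\mid\tilde\theta_t)$.
> 2. Play $x_t=\tilde x_t$ with probability $1-p$. For each $N_1<i\le N_2$, play $x_t=v_i$ with probability $p_i:=p\sqrt{\mu_i}/S$.
> 3. Observe $y_t$ and compute the posterior $q_{t+1}$.

**Choosing the parameters.** Define

$$\varphi_N(a):=\min\Big\{Ta,\ \sqrt{NT},\ (\lambda N)^{1/3}(Ta)^{2/3}\Big\},$$

omitting the last entry when $\lambda=\infty$. For $N$ directions of total amplitude $a$, the three entries are the costs of ignoring them, learning them from valid designs, and learning them from probes. Set

$$\widehat\Phi:=\max_N\varphi_N(b_N),\qquad N_1:=\lfloor\widehat\Phi^2/T\rfloor,\qquad N_2:=\max\big\{N_1,\ \#\{N:Tb_N>\widehat\Phi\}\big\},\qquad p:=\frac{\widehat\Phi}{\lambda T}\mathbf 1\{N_2>N_1\}. \tag{2}$$

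This rule uses neither the dimension nor the smoothness of $\Omega$.

**An explicit diffusion sampler.** Let $\mathcal A\subseteq\mathbb B\cap\operatorname{span}\mathcal D$ be a finite candidate set. Give a uniformly random $a\in\mathcal A$ the label $\langle\theta,a\rangle+\mathcal N(0,\nu^2)$, and condition on the label being $\tilde y:=\max_{a\in\mathcal A}\langle\theta,a\rangle$. The forward marginals of this conditional law are Gaussian mixtures with explicit scores. The sampler $G_{\mathcal A}$ runs the reverse SDE from $\mathcal N(0,I_D)$ at time $K$ down to time $k_0$, and returns the nearest candidate. Appendix C shows that $\nu,k_0,K$ can be chosen so that

$$\mathbb E_{X\sim G_{\mathcal A}(\cdot\mid\theta)}\langle\theta,X\rangle\ge\max_{a\in\mathcal A}\langle\theta,a\rangle-1/T\qquad\text{for all }\theta\in\mathbb B. \tag{3}$$

**Generating new candidates.** Taking $\mathcal A=\mathcal D$ guarantees validity but discovers nothing new. To go beyond the data, fix an integer $\beta\ge2$, a bandwidth $h$ and a constant $C_0$. The *moment hull* $\widehat\Omega$ consists of all points $x=\sum_iw_ix^i$ such that

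$$\sum_iw_i=1,\quad \sum_i|w_i|\le2,\quad \operatorname{diam}\{x^i:w_i\ne0\}\le h,\quad \Big\|\sum_iw_i(x^i-x)^{\otimes j}\Big\|\le C_0h^\beta\quad(2\le j<\beta). \tag{4}$$

The *hull candidates* are a finite $h^\beta$-net of $\widehat\Omega$, projected onto $\mathbb B$. The construction does not estimate tangent spaces.

## 5 THEORETICAL GUARANTEES: UPPER AND LOWER REGRET BOUNDS

**Definition 3 (Sampler errors).** For $\theta\sim q$ and $X\sim G(\cdot\mid\theta)$, let

$$\varepsilon_r:=\mathbb E\Big[\max_\Omega r_\theta-r_\theta(X)\Big],\qquad \varepsilon_c:=\big(\mathbb E\,c(X)^2\big)^{1/2}.$$

Both errors are averages under the prior and do not depend on the online trajectory. The next two results hold conditionally on any finite dataset $\mathcal D\subset V$. They are proved in Appendix A.

**Proposition 1 (Regret decomposition).** *For every prior, sampler and admissible choice of parameters, Algorithm 1 satisfies*

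$$\mathcal{BR}_r\le\sqrt{8N_1HT}+2S\sqrt{HT/p}+Tb_{N_2+1}+2pT+T(\varepsilon_r+\varepsilon_c)+1,\qquad \mathcal{BR}_c\le T\varepsilon_c+2pT.$$

*The term containing $S$ is absent when $p=0$.*

The complexity of the design set is measured by

$$\Phi_\lambda(\Omega):=\max_{N\ge1}\varphi_N(a_N).$$

**Theorem 5.1 (Upper bound for every design set).** *For every prior, sampler and $\lambda\in[2,\infty]$, PROBEPS with the parameters (2) satisfies*

$$\mathcal{BR}_\lambda\le10\big(1+\sqrt H\log_2(2T)\big)\max\{\Phi_\lambda(\Omega),\,T\varepsilon_c\}+T(\varepsilon_r+\lambda\varepsilon_c)+1.$$

The same functional gives a lower bound, proved in Appendix B.

**Theorem 5.2 (Lower bound for every design set).** *For every $\Omega$, $c$, $T$ and $\lambda\in[2,\infty]$, there is a prior under which every policy, even one that knows $\Omega$ and $c$, has*

$$\mathcal{BR}_\lambda\ge\frac{\operatorname{diam}\Omega}{192}\,\Phi_\lambda(\Omega).$$

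*If $\Phi_\lambda(\Omega)\ge4\sqrt T$, the right side can be replaced by $\Phi_\lambda(\Omega)/96$.*

To quantify the sampler errors, we use a smooth manifold model similar to that of Aamari & Levrard (2019).

**Assumption 5.1 (Smooth data manifold).** Fix integers $m\ge1$ and $\beta\ge2$, and constants $\rho\in(0,1]$, $\Lambda\ge1$ and $f>0$. For each $x\in\Omega$ there are an $m$-dimensional subspace $E_x$ and a $C^\beta$ map $g_x:E_x\cap B(0,\rho)\to E_x^\perp$ such that:

1. $g_x(0)=0$, $\nabla g_x(0)=0$, and $\|\nabla^jg_x\|\le\Lambda$ for $2\le j\le\beta$;
2. $\Omega\cap B(x,\rho)\subseteq\{x+u+g_x(u):u\in E_x,\ \|u\|\le\rho\}\subseteq\Omega$;
3. $P_x(B(x,s))\ge fs^m$ for $0<s\le\rho$.

Let $\mathcal P$ be the class of such data distributions on $\mathbb B$. For this class we take $c=\operatorname{dist}(\cdot,\Omega)$ and write $\alpha:=\beta/m$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $(m,\beta,\rho,\Lambda,f)$.

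**Theorem 5.3 (Minimax regret on an unknown manifold).** *Let $T,n\ge2$, $D\ge m+2$ and $\lambda\in[2,\infty]$, and put*

$$\mathcal R:=\max_{1\le N\le D}\varphi_N(N^{-\beta/m})+T\min\big\{n^{-2/m},\ \lambda n^{-\beta/m}\big\}.$$

*(i) Run PROBEPS with the parameters (2) and the sampler $G_{\mathcal A}$, where $\mathcal A$ is either the data or the hull candidates, as specified in Appendix D.2. For every prior and every $P_x\in\mathcal P$,*

$$\mathcal{BR}_\lambda\lesssim(\log T)^{3/2}(\log n)^{\beta/m}\,\mathcal R.$$

*(ii) If $\rho$, $f$ and $1/\Lambda$ are small enough in terms of $m$ and $\beta$, there is a prior under which every policy satisfies*

$$\sup_{P_x\in\mathcal P}\mathcal{BR}_\lambda\gtrsim\mathcal R.$$

The proof is in Appendix D. We now discuss these results.

**The original subspace model.** A Gaussian latent variable has unbounded support, so in the model of Anonymous (n.d.) the norm constraint on actions must also apply to the comparator. With this reading, their offline error terms disappear.

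**Corollary 1.** *Suppose the data are nondegenerate Gaussian in an $m$-dimensional subspace $V$, the comparator lies in $V\cap\mathbb B$, and $c(x)=\|(I_D-\Pi_V)x\|$. If $n\ge m$, then for every prior, PROBEPS with a suitable sampler and $p=0$ achieves*

$$\mathcal{BR}_r\le m\sqrt{8T\log(3T)}+3,\qquad\mathcal{BR}_c=0.$$

*Proof.* The data span $V$ almost surely. Take $\Omega=V\cap\mathbb B$, so that $c=\operatorname{dist}(\cdot,\Omega)$ on $\mathbb B$, and use $G_{\mathcal A}$ for a $1/T$-net $\mathcal A$ of $\Omega$. Then $\varepsilon_c=0$, $\varepsilon_r\le2/T$, $b_{m+1}=0$ and $H\le m\log(3T)$. Apply Proposition 1 with $N_1=N_2=m$. □

**Why distribution shift disappears.** Averaged over the history, each posterior draw $\tilde\theta_t$ has law $q$. The sampler therefore needs to be accurate only on average under the prior. With $p=0$, this observation applies to the projected DIFFPS sampler as well.

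**The entropy factor.** For an accurate sampler and a set of constant diameter, Theorems 5.1 and 5.2 differ by a factor $O((1+\sqrt H)\log(2T))$. The $\sqrt H$ cannot be removed in general. On the unit ball of $\mathbb R^m$ we have $\Phi_\lambda\le\sqrt{mT}$, while some prior forces regret of order $m\sqrt T$ when $T\ge m^2$ (Lattimore & Szepesvári, 2020, proof of Theorem 24.2).

## 6 EXPLICIT RATES IN HIGH AMBIENT DIMENSION

The next statement, proved in Appendix D.4, evaluates the online term of Theorem 5.3.

**Corollary 2.** *In the setting of Theorem 5.3, let $D\ge T$. Put $\lambda_*:=T^{\beta/(2\beta+m)}$ and $\eta:=\min\{\frac{\beta}{\beta+m},\frac{m}{4\beta+m}\}$. Then*

$$\max_{N\le D}\varphi_N(N^{-\beta/m})\asymp T^{\frac{\beta+m}{2\beta+m}}\min\{1,\lambda/\lambda_*\}^{\eta}. \tag{5}$$

*(a) If $n\ge T$, then PROBEPS with $\lambda=2$ satisfies, for every prior and every $P_x\in\mathcal P$,*

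$$\max\{\mathcal{BR}_r,\mathcal{BR}_c\}=\widetilde O\Big(T^{\max\left\{\frac m{\beta+m},\ \frac{2\beta+m}{4\beta+m}\right\}}\Big).$$

*(b) Under the condition of Theorem 5.3(ii), there are $P_x\in\mathcal P$ and a prior for which every policy, even one that knows $\Omega$, satisfies*

$$\mathcal{BR}_r\gtrsim T^{\frac{\beta+m}{2\beta+m}}\qquad\text{or}\qquad\mathcal{BR}_c\gtrsim T^{\frac m{2\beta+m}}.$$

**Staying on the manifold is suboptimal.** The exponent in (a) is strictly smaller than the reward exponent in (b) for all $m$ and $\beta$. For $m=4$ and $\beta=2$, DIFFPS with a perfect generator can incur regret $T^{3/4}$, while PROBEPS incurs $\widetilde O(T^{2/3})$ including its penalties. When $\beta\ge m/2$, probing has the same effect on the exponent as doubling the smoothness. The gain comes from information alone, since our proof charges each probe the worst possible reward.

**When new designs help.** Replaying the data costs $n^{-2/m}$ per round, and generating from the moment hull costs $\lambda n^{-\beta/m}$. Theorem 5.3 shows that no policy improves on the better of these two rates in the worst case.

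## 7 RELATED WORK

**Diffusion models for black-box optimization.** The setting, the two regret measures and the use of conditional generation within posterior sampling are due to Anonymous (n.d.), whose analysis builds on Li et al. (2024). Uehara et al. (2024) study feedback-efficient online fine-tuning. Zheng et al. (2026) analyze the suboptimality of a conditional diffusion model used in Bayesian optimization. Hu et al. (2026) bound the total-variation error of diffusion guided by a Gaussian process. We know of no earlier matching bounds for the trade-off between reward and misgeneration regret.

**Kernel bandits.** When $\Omega$ is known and all designs must be valid, our problem is a kernel bandit. Camilleri et al. (2021) give upper bounds through regularized experimental design, and Ma & Scarlett (2026) prove a nearly matching lower bound for general kernels in terms of information gain. The exponent $(\beta+m)/(2\beta+m)$ is the Matérn exponent of Scarlett et al. (2017). Our case $\lambda=\infty$ with known $\Omega$ is a counterpart of these results, and we claim no new rate there. What is new is the dependence on $\lambda$, which allows smaller exponents, and its interaction with $n$.

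**Informative actions.** Our upper bound extends the information-ratio argument of Russo & Van Roy (2016), with a quantized learning target as in Dong & Van Roy (2018). Costly informative actions are known to produce $T^{2/3}$ rates in linear partial monitoring (Kirschner et al., 2020) and sparse linear bandits (Hao et al., 2020). Fiez et al. (2019) separate measurements from candidate designs in pure exploration. Here the choice among ignoring, playing and probing is made at every scale of the design set.

**Manifold estimation.** The Hausdorff rate $n^{-\beta/m}$ is due to Aamari & Levrard (2019), and our offline lower bound adapts the hidden-bump constructions of that literature. The moment hull is a higher-order relative of the local convex hulls of Divol (2021). Its analysis uses the norming-set method for local polynomial reproduction (Wendland, 2001).

## 8 CONCLUSIONS

**Scope.** Our results are statistical. They assume exact posterior sampling, exact computation of $M$ and exact simulation of the reverse SDE, and the candidate sets may be large. Theorem 5.1 applies to trained score networks through their errors $\varepsilon_r$ and $\varepsilon_c$, but the rates in $n$ are proved for our explicit sampler. The constants in Theorem 5.3 may grow quickly with $m$ and $\beta$.

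**Feedback from invalid designs.** Probing relies on the reward being linear on the span of the data, as in the original model. If invalid designs cannot be evaluated, the relevant case is $\lambda=\infty$, which our theorems also cover.

In summary, the regret of a generative bandit is governed by the widths of the design set and the price of invalidity. PROBEPS attains the minimax rate on smooth manifolds up to logarithmic factors, and in high ambient dimension this can require deliberately invalid experiments.

## REFERENCES

E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Annals of Statistics*, 2019.

B. D. O. Anderson. Reverse-time diffusion equation models. *Stochastic Processes and their Applications*, 1982.

Anonymous. Generative bandit optimization via diffusion posterior sampling. Manuscript under double-blind review, n.d.

R. Camilleri, J. Katz-Samuels, and K. Jamieson. High-dimensional experimental design and kernel bandits. *ICML*, 2021.

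V. Divol. Minimax adaptive estimation in manifold inference. *Electronic Journal of Statistics*, 2021.

S. Dong and B. Van Roy. An information-theoretic analysis for Thompson sampling with many actions. *NeurIPS*, 2018.

T. Fiez, L. Jain, K. Jamieson, and L. Ratliff. Sequential experimental design for transductive linear bandits. *NeurIPS*, 2019.

B. Hao, T. Lattimore, and M. Wang. High-dimensional sparse linear bandits. *NeurIPS*, 2020.

X. Hu, R. Sonker, J. Butt, J. Chen, E. Kolemen, and J. Schneider. High-dimensional black-box optimization via guidance sampling of diffusion models. arXiv:2611.22965, 2026.

O. D. Kellogg. On bounded polynomials in several variables. *Mathematische Zeitschrift*, 1928.

J. Kirschner, T. Lattimore, and A. Krause. Information directed sampling for linear partial monitoring. *COLT*, 2020.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

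Z. Li, H. Yuan, K. Huang, C. Ni, Y. Ye, M. Chen, and M. Wang. Diffusion model for data-driven black-box optimization. arXiv:2403.13219, 2024.

C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.

Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

M. Uehara et al. Feedback efficient online fine-tuning of diffusion models. arXiv:2402.16359, 2024.

H. Wendland. Local polynomial reproduction and moving least squares approximation. *IMA Journal of Numerical Analysis*, 2001.

Y. Zheng, H. Wang, S. H. Ng, and E. Zhou. Improving Bayesian optimization via training-aware conditional diffusion models. arXiv:2606.08438, 2026.

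# APPENDIX

## A BAYESIAN REGRET ANALYSIS

### A.1 PROOF OF PROPOSITION 1

Fix $\mathcal D$. For the analysis, draw $X\sim G(\cdot\mid\theta_*)$, conditionally independent of the interaction given $\theta_*$. Let $Z$ be the point nearest to $X$ in a smallest $1/T$-net of $\Omega$. The entropy of $Z$ is at most $H$, and

$$(\mathbb E\|X-Z\|^2)^{1/2}\le\varepsilon_c+1/T. \tag{6}$$

Let $\mathbb E_t$ and $\mathbb P_t$ condition on $(x_s,y_s)_{s<t}$. Under $\mathbb P_t$, the pair $(\tilde\theta_t,\tilde x_t)$ is an independent copy of $(\theta_*,X)$. Put $\bar\theta_t=\mathbb E_t\theta_*$. A probe changes the reward by at most $2$, so

$$\mathcal{BR}_r\le T\varepsilon_r+2pT+\sum_t\mathbb E\langle\theta_*,X-\tilde x_t\rangle=T\varepsilon_r+2pT+\sum_t\mathbb E\langle\theta_*-\bar\theta_t,X\rangle. \tag{7}$$

**Reduction to a trace.** Let $A_t$ and $B_t$ be the matrices whose rows, indexed by the values $z$ with $\mathbb P_t(Z=z)>0$, are respectively

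$$\sqrt{\mathbb P_t(Z=z)}\,\big(\mathbb E_t[\theta_*\mid Z=z]-\bar\theta_t\big)^\top\qquad\text{and}\qquad\sqrt{\mathbb P_t(Z=z)}\,\mathbb E_t[X\mid Z=z]^\top.$$

Jensen's inequality gives $\|A_t\|_F\le1$ and $B_t^\top B_t\preceq M_t:=\mathbb E_t[XX^\top]$. Also $\mathbb EM_t=M$.

The residual $\theta_*-\mathbb E_t[\theta_*\mid Z]$ is orthogonal to every function of $Z$. Hence

$$\mathbb E_t\langle\theta_*-\bar\theta_t,X\rangle=\operatorname{tr}(A_tB_t^\top)+\mathbb E_t\big\langle\theta_*-\mathbb E_t[\theta_*\mid Z],\,X-Z\big\rangle. \tag{8}$$

By Cauchy–Schwarz and (6), the last term has expectation at most $\varepsilon_c+1/T$.

**Information budget.** Under $\mathbb P_t$, the action $x_t$ is independent of $(\theta_*,Z)$. Given $x_t=x$, the centered observation is sub-Gaussian with variance proxy $2$, because the mean reward lies in $[-1,1]$.

By the Donsker–Varadhan inequality, a change of measure that shifts the mean of such a variable by $d$ has relative entropy at least $d^2/4$. Apply this to conditioning on $Z=z$, and average over $z$. The conditional mutual information between $Z$ and $y_t$ is then at least $\|A_tx\|^2/4$. The chain rule gives $\sum_t\mathbb E\|A_tx_t\|^2\le4H$.

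Moreover, $\mathbb E_t\|A_t\tilde x_t\|^2=\operatorname{tr}(A_tM_tA_t^\top)\ge\|A_tB_t^\top\|_F^2$. Since $p\le1/2$,

$$\sum_t\mathbb E\Big[\tfrac12\|A_tB_t^\top\|_F^2+\sum_{N_1<i\le N_2}p_i\|A_tv_i\|^2\Big]\le4H. \tag{9}$$

**Splitting the trace.** Let $\Pi_1,\Pi_2,\Pi_3$ project onto the spans of the $v_i$ with $i\le N_1$, $N_1<i\le N_2$ and $i>N_2$. Let $Q$ project onto the column space of $B_t\Pi_1$. Then $Q$ has rank at most $N_1$, and $\Pi_1B_t^\top(I-Q)=0$. Therefore

$$\begin{aligned}\operatorname{tr}(A_tB_t^\top)&=\operatorname{tr}(A_tB_t^\top Q)+\operatorname{tr}\big(A_t(\Pi_2+\Pi_3)B_t^\top(I-Q)\big)\\&\le\sqrt{N_1}\,\|A_tB_t^\top\|_F+\sum_{N_1<i\le N_2}\|A_tv_i\|\,\|B_tv_i\|+\|B_t\Pi_3\|_F .\end{aligned}$$

Take expectations and sum over $t$, noting that $\mathbb E\|B_tv_i\|^2\le\mu_i$. By Cauchy–Schwarz and (9), the first term contributes at most $\sqrt{8N_1HT}$, and the second at most

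$$\sqrt{4H}\,\Big(T\sum_{N_1<i\le N_2}\mu_i/p_i\Big)^{1/2}=2S\sqrt{HT/p}.$$

The third contributes at most $Tb_{N_2+1}$. Together with (7) and (8), this proves the reward bound.

Finally, $\tilde x_t$ has the same marginal law as $X$, and a probe costs at most $2$. Thus $\mathcal{BR}_c\le T\varepsilon_c+2pT$. □

### A.2 PROOF OF THEOREM 5.1

We have $b_N^2=\min_{\dim W<N}\mathbb E\operatorname{dist}(X,W)^2$, so the triangle inequality gives $b_N\le a_N+\varepsilon_c$. If $a_N\ge\varepsilon_c$, then $\varphi_N(b_N)\le2\varphi_N(a_N)$. Otherwise $\varphi_N(b_N)\le2T\varepsilon_c$. Hence

$$\widehat\Phi\le2\max\{\Phi_\lambda(\Omega),T\varepsilon_c\}. \tag{10}$$

Since $\widehat\Phi\le\min\{T,\sqrt{DT}\}$, the parameters (2) are admissible. They satisfy

$$\sqrt{N_1T}\le\widehat\Phi,\qquad Tb_{N_2+1}\le\widehat\Phi,\qquad 2(1+\lambda)pT\le3\widehat\Phi.$$

Suppose $N_1<N\le N_2$. Then both $\sqrt{NT}$ and $Tb_N$ exceed $\widehat\Phi$. Since $\varphi_N(b_N)\le\widehat\Phi$, the price $\lambda$ is finite and

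$$\lambda N(Tb_N)^2\le\widehat\Phi^3.$$

This implies $\sqrt N\,b_N\le\widehat\Phi^{3/2}/(T\sqrt\lambda)$, and also $N<\widehat\Phi/\lambda\le T$.

Cover $(N_1,N_2]$ by at most $\ell:=\log_2(2T)$ blocks $[N,2N)$ with $N\in(N_1,N_2]$. On each block, Cauchy–Schwarz gives $\sum_i\sqrt{\mu_i}\le\sqrt N\,b_N$. Thus $S\le\ell\,\widehat\Phi^{3/2}/(T\sqrt\lambda)$, and so $2S\sqrt{HT/p}\le2\ell\sqrt H\,\widehat\Phi$. Proposition 1 now gives

$$\mathcal{BR}_\lambda\le(4+5\ell\sqrt H)\,\widehat\Phi+T\varepsilon_c+T(\varepsilon_r+\lambda\varepsilon_c)+1,$$

and (10) completes the proof. □

## B LOWER BOUND FOR EVERY DESIGN SET

It suffices to treat finite $\lambda$, because $\Phi_\lambda=\Phi_\infty$ for all large $\lambda$ and $\mathcal{BR}_\lambda$ is nondecreasing in $\lambda$. Our priors are supported in $V$, so $r_\theta(x)=\langle\theta,x\rangle$.

For $y\in\Omega$, write $\operatorname{gap}_\theta(y)=\max_\Omega r_\theta-r_\theta(y)$. Let $x^\circ$ be a point of $\Omega$ nearest to $x$. Since $\|x-x^\circ\|\le c(x)$ and $\lambda\ge2$, the loss in one round satisfies

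$$\max_\Omega r_\theta-r_\theta(x)+\lambda c(x)\ \ge\ \operatorname{gap}_\theta(x^\circ)+\tfrac\lambda2c(x)\ \ge\ 0. \tag{11}$$

**Lemma B.1 (Testing under a misgeneration budget).** *Let $q$ be a prior on $V\cap\mathbb B$, and let $\Delta>0$. Suppose that*

1. *$\mathbb P_{\theta\sim q}(\operatorname{gap}_\theta(y)\ge\Delta)\ge\frac12$ for every $y\in\Omega$;*
2. *$\mathbb E_{\theta\sim q}\langle\theta,x\rangle^2\le\frac1{8T}\big(1+\lambda c(x)/\Delta\big)$ for every $x\in\mathbb B$.*

*Then every policy has $\mathcal{BR}_\lambda\ge T\Delta/8$.*

*Proof.* Treat the offline data as internal randomness of the policy. Modify the policy as follows: starting with the first round whose action would make $\lambda\sum_sc(x_s)$ exceed $T\Delta$, play a fixed point of $\Omega$. The modified actions $u_t$ always satisfy $\lambda\sum_tc(u_t)\le T\Delta$. Put

$$U:=\Delta\sum_t\mathbf 1\{\operatorname{gap}_\theta(u_t^\circ)\ge\Delta\}\in[0,T\Delta].$$

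By (11), the total loss of the original policy is at least $T\Delta/2$ if the modification is triggered, and at least $U$ otherwise. In both cases it is at least $U/2$.

Let $\mathbb P$ be the joint law of $\theta$ and the modified interaction. Let $\mathbb P_0$ be the corresponding law when the observations are pure noise. Under $\mathbb P_0$ the actions are independent of $\theta$. Condition 1 therefore gives $\mathbb E_0U\ge T\Delta/2$, and condition 2 gives

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P)=\tfrac12\sum_t\mathbb E_0\langle\theta,u_t\rangle^2\le\tfrac18.$$

By Pinsker's inequality the two laws are within total variation $1/4$. Thus $\mathbb EU\ge T\Delta/4$. □

**Proof of Theorem 5.2.** Write $\Phi=\Phi_\lambda(\Omega)$.

*Case 1: $\Phi\ge4\sqrt T$.* The maximum defining $\Phi$ is attained at some $N\ge16$ with $a:=a_N>0$. Put $\gamma=a^2/N$. For a probability measure $\pi$ on $\Omega$, let $\Sigma_\pi=\int uu^\top\mathrm d\pi(u)$. By compactness, some $\pi$ maximizes $\log\det(\Sigma_\pi+\gamma I)$. Put

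$$\Sigma=\Sigma_\pi+\gamma I,\qquad g=\operatorname{tr}(\Sigma_\pi\Sigma^{-1}).$$

Differentiating toward a point mass shows that $y^\top\Sigma^{-1}y\le g$ for all $y\in\Omega$. The $\pi$-average of the left side is $g$, so equality holds $\pi$-almost surely.

We claim that $g\ge N/2$. Let $W$ be spanned by the eigenvectors of $\Sigma_\pi$ with eigenvalue at least $\gamma$. Each contributes at least $1/2$ to $g$, so $\dim W\le2g$. For $y\in\Omega$ we also have

$$\operatorname{dist}(y,W)^2\le2\gamma\,y^\top\Sigma^{-1}y\le2\gamma g.$$

If $g<N/2$, then $\dim W<N$ and $2\gamma g<a^2$, contradicting the definition of $a_N$.

Set $\Delta=\Phi/(12T)$, so that

$$\Delta\le\frac a{12},\qquad\Delta^2\le\frac N{144T},\qquad\Delta^3\le\frac{\lambda Na^2}{1728T}.$$

Let $q$ be the law of $\theta=2\Delta\Sigma^{-1}u/g$ with $u\sim\pi$. Then $\theta\in V$ and $\|\theta\|^2\le4\Delta^2/(\gamma g)\le8\Delta^2/a^2\le1$. Furthermore,

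$$\max_\Omega r_\theta\ge\langle\theta,u\rangle=2\Delta,\qquad\mathbb E[\theta\theta^\top]\preceq\frac{4\Delta^2}{g^2}\Sigma^{-1}.$$

For $y\in\Omega$, Markov's inequality gives $\mathbb P(\langle\theta,y\rangle>\Delta)\le4/g\le1/2$. This is condition 1.

For $x\in\mathbb B$ we have $\|x-x^\circ\|^2\le2c(x)$, so $x^\top\Sigma^{-1}x\le2g+4c(x)/\gamma$. Therefore

$$\mathbb E\langle\theta,x\rangle^2\le\frac{16\Delta^2}N+\frac{64\Delta^2c(x)}{Na^2}\le\frac1{9T}+\frac{\lambda c(x)}{27T\Delta},$$

which gives condition 2. Lemma B.1 yields $\mathcal{BR}_\lambda\ge\Phi/96$. This implies both claims, since $\operatorname{diam}\Omega\le2$.

*Case 2: $\Phi<4\sqrt T$.* Put $d=\operatorname{diam}\Omega$. By (11) we may assume $d>0$. Let $e$ be a unit vector along a diameter, and let $\theta=\pm e/\sqrt{8T}$ with equal probabilities. Condition 2 is immediate. At each $y\in\Omega$ the two gaps sum to $d/\sqrt{8T}$, so condition 1 holds with $\Delta=d/(2\sqrt{8T})$. Hence $\mathcal{BR}_\lambda\ge d\sqrt T/48\ge d\,\Phi/192$. □

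## C ACCURACY OF THE DIFFUSION SAMPLER

We prove (3). Put $\Delta_a=\tilde y-\langle\theta,a\rangle\in[0,2]$. The conditional law on $\mathcal A$ has weights proportional to $\exp(-\Delta_a^2/(2\nu^2))$, with normalizing constant at least $1$. Its entropy is therefore at least $\mathbb E\Delta_a^2/(2\nu^2)$. It is also at most $\log|\mathcal A|$, so $\mathbb E\Delta_a\le\nu\sqrt{2\log|\mathcal A|}$.

Start the forward process from this law. The candidate nearest to $x(k_0)$ lies within $2\|x(k_0)-x(0)\|$ of $x(0)$. This quantity has expectation at most $k_0+2\sqrt{k_0D}$.

For $K\ge1$, convexity and the Gaussian relative-entropy formula give $\mathrm{KL}(\operatorname{law}x(K)\,\|\,\mathcal N(0,I_D))\le De^{-K}$. By Pinsker's inequality and data processing, starting the reverse SDE from $\mathcal N(0,I_D)$ changes the output law by at most $\sqrt{De^{-K}}$ in total variation.

The expected shortfall is thus at most

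$$\nu\sqrt{2\log|\mathcal A|}+k_0+2\sqrt{k_0D}+2\sqrt{De^{-K}}.$$

Choose $\nu$, $k_0$ and $K$ so that each term is at most $1/(4T)$. □

## D SMOOTH MANIFOLDS

### D.1 GEOMETRIC LEMMAS

By Assumption 5.1(3) and a packing argument, $\Omega$ has an $s$-net with at most $(2/s)^m/f$ points for each $s\le\rho$. In particular, $H\lesssim\log T$.

**Lemma D.1 (Widths).** *We have $a_N\lesssim N^{-\alpha}$ for all $N$, and $a_N=0$ for $N>D$.*

*Proof.* At each point $x$ of an $s$-net, replace $u\mapsto x+u+g_x(u)$ by its Taylor polynomial of degree $\beta-1$. On $\|u\|\le s$ the error is at most $\Lambda s^\beta$. The vector coefficients of all these polynomials span a space of dimension $\lesssim s^{-m}$. Take $s$ to be a large constant times $N^{-1/m}$. If this exceeds $\rho$, then $N$ is bounded and $a_N\le1$ suffices. The second claim is immediate. □

Define $\delta$, $h$ and $h_0$ by

$$f(\delta/2)^m=\frac{(\beta+1)\log n}n,\qquad h=16\beta^2\delta,\qquad h_0=\min\{\rho/4,\,1/\Lambda\}.$$

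Assume $h\le h_0$ in the rest of this subsection. Let $\mathcal E$ be the event that $\mathcal D$ is a $\delta$-net of $\Omega$. There is a $\delta/2$-net with at most $2^mn$ points, and the data miss each of its balls of radius $\delta/2$ with probability at most $n^{-\beta-1}$. Hence

$$\mathbb P(\mathcal E^c)\le2^mn^{-\beta}\lesssim h^\beta. \tag{12}$$

**Lemma D.2 (Moment hull).** *There is a choice of $C_0=C_0(\beta,\Lambda)$ in (4) with the following properties.*

*(a) For every dataset in $\Omega$, each $x\in\widehat\Omega$ satisfies $\operatorname{dist}(x,\Omega)\lesssim h^\beta$.*

*(b) On $\mathcal E$, each $y\in\Omega$ satisfies $\operatorname{dist}(y,\widehat\Omega)\lesssim h^\beta$.*

*Proof.* (a) Let $x=\sum_iw_ix^i$ satisfy (4), keeping only the nonzero weights. Then $\|x-x^i\|\le2h$ for each $i$. Let $z$ be one of these data points, let $\Pi$ project onto $E_z$, and define on $B(z,\rho)$

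$$F(y)=(I-\Pi)(y-z)-g_z\big(\Pi(y-z)\big).$$

By Assumption 5.1(2), $F(x^i)=0$ and $\operatorname{dist}(x,\Omega)\le\|F(x)\|$. Taylor expansion about $x$ gives

$$0=\sum_iw_iF(x^i)=F(x)+\sum_{j=1}^{\beta-1}\frac1{j!}\nabla^jF(x)\Big[\sum_iw_i(x^i-x)^{\otimes j}\Big]+R,\qquad\|R\|\le\frac{2\Lambda(2h)^\beta}{\beta!}.$$

The term $j=1$ vanishes. For $j\ge2$, the derivative $\nabla^jF$ factors through $\Pi^{\otimes j}$. Expanding in an orthonormal basis of $E_z$ shows that $\|\nabla^jF(x)[Y]\|\le\Lambda m^{j/2}\|Y\|$ for every tensor $Y$. By (4), $\|F(x)\|\lesssim h^\beta$.

(b) Put $s=h/4$ and $\Gamma(u)=y+u+g_y(u)$ on $B_s:=E_y\cap B(0,s)$. Given $u\in B_s$, let $u'=(1-\delta/s)u$. Some data point lies within $\delta$ of $\Gamma(u')$, hence within $\rho$ of $y$. It has the form $y+u_i+g_y(u_i)$ with $\|u_i-u'\|\le\delta$, so $u_i\in B_s$. The coordinates $u_i$ obtained in this way form a net of $B_s$ with mesh $2\delta=s/(2\beta^2)$.

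Kellogg's (1928) inequality states that a real polynomial $P$ of degree at most $d$ on a Euclidean ball of radius $s$ satisfies $\sup\|\nabla P\|\le d^2s^{-1}\sup|P|$. It follows that $\sup_{B_s}|P|\le2\max_i|P(u_i)|$ whenever $\deg P<\beta$. By the Hahn–Banach theorem, there are weights such that

$$\sum_i|w_i|\le2,\qquad\sum_iw_iP(u_i)=P(0)\quad\text{whenever }\deg P<\beta.$$

In particular, $\sum_iw_i=1$. By Taylor's theorem, every $C^\beta$ map $J$ from $B_s$ to a Euclidean space satisfies

$$\Big\|\sum_iw_iJ(u_i)-J(0)\Big\|\le2s^\beta\sup\|\nabla^\beta J\|. \tag{13}$$

Put $x=\sum_iw_i\Gamma(u_i)$. The image of $\Gamma$ lies in $B(y,h/2)$, so the data points used have diameter at most $h$, and $\|x-y\|\le h\le1$. Taking $J=\Gamma$ in (13) gives $\|x-y\|\le2\Lambda h^\beta$.

Now take $J=(\Gamma-x)^{\otimes j}$ for $2\le j<\beta$. Then $\|J(0)\|=\|y-x\|^j\le2\Lambda h^\beta$, and the Leibniz rule bounds $\|\nabla^\beta J\|$ in terms of $\beta$ and $\Lambda$ alone. By (13), the moment conditions in (4) hold for a suitable $C_0(\beta,\Lambda)$. Hence $x\in\widehat\Omega$. □

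### D.2 PROOF OF THEOREM 5.3(i)

Use the hull candidates if $h\le h_0$ and $\lambda n^{-\alpha}<n^{-2/m}$. Otherwise use $\mathcal A=\mathcal D$.

**Hull candidates.** Projection onto $\mathbb B$ does not increase distances to points of $\Omega$. Lemma D.2(a) therefore gives $\varepsilon_c\lesssim h^\beta$ for every dataset. Lemma D.2(b), (3) and (12) give $\mathbb E\varepsilon_r\lesssim h^\beta+1/T$.

**Data as candidates.** Here $\varepsilon_c=0$. If $h>h_0$, then $n$ is bounded and $\varepsilon_r\le2\lesssim n^{-\alpha}$.

Otherwise, let $x^*$ maximize $\langle\theta,\cdot\rangle$ on $\Omega$. First-order optimality gives $\theta\perp E_{x^*}$. On $\mathcal E$, some data point equals $x^*+u+g_{x^*}(u)$ with $\|u\|\le\delta$. Its reward gap is at most $\|g_{x^*}(u)\|\le\Lambda\delta^2/2$. By (3) and (12), $\mathbb E\varepsilon_r\lesssim h^2+1/T$.

In each case, average Theorem 5.1 over $\mathcal D$. The claim follows from Lemma D.1, $H\lesssim\log T$, $h\asymp(\log n/n)^{1/m}$ and $\mathcal R\ge1$. □

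### D.3 PROOF OF THEOREM 5.3(ii)

**A family of manifolds.** Let $\mathbb S\subset\mathbb R^{m+1}$ be the sphere of radius $1/2$ about the origin. Let $\psi:\mathbb R^{m+1}\to\mathbb R^{D-m-1}$ be smooth, with $\|\nabla^j\psi\|\le1/2$ for $0\le j\le\beta$. Let $P_\psi$ be the law of $(z,\psi(z))$ for $z$ uniform on $\mathbb S$, and let $\Omega_\psi\subset\mathbb B$ be its support.

We check that $P_\psi\in\mathcal P$, with constants depending only on $m$ and $\beta$. The map $z\mapsto(z,\psi(z))$ is $2$-Lipschitz, which gives the mass condition.

Near $x=(z,\psi(z))$, write $\mathbb S$ as a graph over its tangent space at $z$. This gives a parametrization $\Gamma(v)$ of $\Omega_\psi$ for $\|v\|\le1/4$. It satisfies $\Gamma(0)=x$ and $\|\Gamma(v)-\Gamma(v')\|\ge\|v-v'\|$, and its derivatives up to order $\beta$ are bounded. Let $E_x$ be the range of $\nabla\Gamma(0)$, and put $J=\Pi_{E_x}(\Gamma-x)$.

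The singular values of $\nabla J(0)$ are at least $1$, and $\|\nabla J-\nabla J(0)\|\le1/2$ on a ball of some radius $s_0(m,\beta)\le1/4$. By the inverse function theorem, $J$ is injective on that ball, its image contains the ball of radius $s_0/2$, and its inverse has bounded derivatives up to order $\beta$. Set

$$g_x=(I-\Pi_{E_x})(\Gamma\circ J^{-1}-x).$$

For $\rho\le s_0/2$, each point of $\Omega_\psi\cap B(x,\rho)$ is $\Gamma(v)$ with $\|v\|\le\rho$ and $\|J(v)\|\le\rho$, so it lies on this graph. This verifies Assumption 5.1.

Fix a smooth $\chi:\mathbb R^{m+1}\to[0,1]$ that equals $1$ on $B(0,1)$ and vanishes outside $B(0,2)$. For a small $\kappa=\kappa(m,\beta)$ and every $s\le1$, the bump $\chi_{z_0,s}(z):=\kappa s^\beta\chi((z-z_0)/s)$ has all derivatives of order $0$ to $\beta$ bounded by $1/2$.

**The online term.** Fix $N\le D$ and put $L=\min\{N,D-m-1\}$, so that $L\ge N/(m+2)$. Choose $z_1,\dots,z_L\in\mathbb S$ at mutual distances greater than $4s$, where $s\asymp L^{-1/m}$. Let $\psi=\sum_{i\le L}\chi_{z_i,s}\,e_i$, where the $e_i$ are coordinate vectors. The bumps have disjoint supports, so $P_\psi\in\mathcal P$.

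The projection of $\Omega_\psi$ onto these $L$ coordinates contains the points $\kappa s^\beta e_i$. Any subspace $W'\subseteq\mathbb R^L$ of dimension at most $L/2$ satisfies $\sum_i\operatorname{dist}(e_i,W')^2\ge L/2$. Projection increases neither distances nor dimensions, so

$$a_{\lceil L/2\rceil}\ge\kappa s^\beta/\sqrt2\gtrsim N^{-\alpha}.$$

Thus $\Phi_\lambda(\Omega_\psi)\gtrsim\varphi_N(N^{-\alpha})$. Since $\operatorname{diam}\Omega_\psi\ge1$, Theorem 5.2 applied with the best $N$ gives the first term of $\mathcal R$. This holds even for policies that know $\Omega_\psi$.

**The offline term.** Fix $z_0\in\mathbb S$, and let the prior be the point mass at $\theta=(2z_0,0)$. On every $\Omega_\psi$, the gap of $(z,\psi(z))$ is $\|z-z_0\|^2$. Choose $s\asymp n^{-1/m}$ so that $\mathbb S\cap B(z_0,2s)$ has uniform measure at most $1/(4n)$. Consider $\psi_\pm=\pm\chi_{z_0,s}\,e_1$.

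Generate both datasets from the same uniform points on $\mathbb S$. They coincide with probability at least $3/4$. The vector $\theta$ lies in the span of both manifolds, so the two reward functions coincide on $\mathbb B$. With common noise and internal randomness, a policy then plays the same actions in both problems.

For such an action $x$, let $y_\pm$ be nearest points of $\Omega_{\psi_\pm}$. By (11), the two losses sum to at least

$$\operatorname{gap}_\theta(y_+)+\operatorname{gap}_\theta(y_-)+\tfrac\lambda2\|y_+-y_-\|.$$

If the spherical coordinate of either point lies outside $B(z_0,s)$, this is at least $s^2$. Otherwise $\|y_+-y_-\|\ge2\kappa s^\beta$. Losses are always nonnegative, so one of the two problems has

$$\mathcal{BR}_\lambda\ge\tfrac{3T}8\min\{s^2,\lambda\kappa s^\beta\}\gtrsim T\min\{n^{-2/m},\lambda n^{-\alpha}\}.$$

Choosing the prior that corresponds to the larger of the two terms proves (ii). □

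### D.4 PROOF OF COROLLARY 2

Put $N_*=T^{1/(2\alpha+1)}$, $R_*=T^{(\alpha+1)/(2\alpha+1)}=\lambda_*N_*$ and $l=\lambda/\lambda_*$. For $N=N_*v$,

$$\varphi_N(N^{-\alpha})=R_*\min\big\{v^{-\alpha},\ v^{1/2},\ l^{1/3}v^{(1-2\alpha)/3}\big\}.$$

We maximize the minimum over $v>0$.

- If $l\ge1$, the maximum is $1$, attained at $v=1$.
- If $l<1$ and $\alpha\le1/2$, the third entry is nondecreasing. The maximum is $l^{\alpha/(1+\alpha)}$, attained where it meets the first entry, at $N=(T/\lambda)^{1/(1+\alpha)}$.
- If $l<1$ and $\alpha\ge1/2$, the third entry is nonincreasing. The maximum is $l^{1/(4\alpha+1)}$, attained where it meets the second entry, at $N=(\lambda^2T)^{1/(4\alpha+1)}$.

Each maximizer lies in $[1,T]$, and rounding it to an integer changes only constants. This proves (5).

For (a), keep only $T$ of the data points and set $\lambda=2$. Then (5) has the exponent stated in (a). The offline term is at most $2T^{1-\alpha}\le2T^{1/(1+\alpha)}$, so it is absorbed. Apply Theorem 5.3(i) and (1).

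For (b), apply the online construction of Appendix D.3 with $\lambda=2\lambda_*$. It gives $\mathcal{BR}_r+2\lambda_*\mathcal{BR}_c\gtrsim R_*$. Hence $\mathcal{BR}_r\gtrsim R_*$ or $\mathcal{BR}_c\gtrsim N_*$. □
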